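# Variance Optimality and Adaptive Tuning of Time-Dependent Priorities in Multi-Class M/GI/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Kleinrock's time-dependent priorities, a non-preemptive $M/GI/1$ server selects the customer with the largest product of waiting time and class slope $c_i$. We compare this discipline with all *priority policies*. These rank the waiting customers by any function of class and waiting time, and may change that function at every decision using the record of the customers already served. Service times are assumed to have finite fourth moments.

Suppose that there are two classes, or any number of classes with the same mean residual service time. Then, at every load below one, time-dependent priorities exactly minimize $\sum_i\rho_ic_i\mathrm{Var}(W_i)$ among priority policies with the same mean waiting times. For arbitrary service distributions they do so up to an explicit constant. For distinct slopes they are exactly optimal if and only if that constant vanishes. With a common service distribution, optimality extends to a family of convex costs that includes suitably weighted exponential moments.

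We also give an adaptive rule for the slopes that uses only arrival and departure instants. For arbitrary service distributions it attains the lexicographically optimal mean response times, which settles a problem of Bhattacharya, Georgiadis, Tsoucas and Viniotis. Its limiting variances satisfy the corresponding guarantees.

Keywords: Stochastic Scheduling, Accumulating Priority, Conservation Laws, Convex Delay Costs, Adaptive Control.

## 1 Introduction

A single server attends to $N$ Poisson streams of customers, and class $i$ has an objective $g_i$ for its mean response time. Bhattacharya, Georgiadis, Tsoucas and Viniotis [4] gave an adaptive policy that lexicographically minimizes the ratios of mean response times to objectives, arranged in non-increasing order. Their policy uses a static priority order within each busy period, and they pointed out that its response times may therefore have high variance.

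The effect can be large. With $N$ identical classes and equal objectives, the standard formulas for static priorities [14] show that in heavy traffic the variance, averaged over the classes, is $2N-1$ times that of first come first served. The two policies have the same means.

As a remedy, [4] suggests the time-dependent priorities of Kleinrock [13], under which a class $i$ customer who has waited for a time $w$ has priority $c_iw$. Two questions are left open there. The discipline seems to have low variance, but is it the right one to use? And can the slopes $c_i$ be chosen by a simple adaptive rule so as to reach the lexicographic optimum? This paper addresses both.

The main contribution is an exact optimality theorem. Let $\rho_i$ be the load and $W_i$ the waiting time of class $i$. We show in Section 4 that every priority policy $u$ with the same mean waiting times as the slopes $c$ satisfies

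$$\sum_i\rho_ic_i\,\mathrm{Var}^u(W_i)\ \ge\ \sum_i\rho_ic_i\,\mathrm{Var}^c(W_i)-\delta. \tag{1}$$

The constant $\delta$ is explicit. It is zero for two classes, and for any number of classes with the same mean residual service time. In these cases no priority policy can keep the means and lower the variance of one class without raising that of another. If the slopes are distinct and $\delta>0$, exact optimality fails.

Every achievable vector of means is covered by this result. On the boundary of the achievable region, the classes split into blocks with strict priority between them, and (1) holds for each block. Section 6 treats a common service distribution and finite slopes, and extends the optimality to convex costs.

The second contribution is the adaptive policy, denoted by $\pi$. Let $R_{ni}$ be the sum of the response times of class $i$ in the $n$th busy period. Let $A_{ni}$ be one plus the number of class $i$ customers in the first $n$ busy periods. Fix $\alpha\in(1/2,1]$ and set $\gamma_n=(n+1)^{-\alpha}$. During busy period $n+1$, policy $\pi$ uses the slopes $c_i=e^{v_{ni}}$, where $v_0=0$ and

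$$v_{n+1,i}=v_{ni}+\gamma_n\,\frac{(n+1)R_{n+1,i}}{g_iA_{ni}}. \tag{2}$$

Thus each slope grows at a rate proportional to the measured performance ratio of its class. In Section 5 we prove that the ratios of the slopes converge, that the means converge to the lexicographic optimum, and that the empirical distributions and variances converge to those of the limiting slopes.

We now turn to related work. Kingman [12] and Vasicek [22] showed that first come first served minimizes the variance, and every convex function, of the waiting time in a single class. With a common service distribution, their interchange argument also applies to due-date rules. It then handles costs that are translates of one function, for which two waiting customers never change order.

For other class-dependent convex costs, the main optimality results are asymptotic. They include the generalized $c\mu$ rule in heavy traffic [21] and the large-deviations optimality of time-dependent priorities [20]. Semidefinite bounds for second moments of queue lengths appear in [1], and a Whittle index heuristic in [17]. The closest exact result is that of Gurushankar, Li, Harchol-Balter and Scheller-Wolf [10]. They find the best non-decreasing index policy for a preemptive two-class $M/M/1$ queue in which one class has a linear cost. Our results allow any number of classes, all with strictly convex costs, non-exponential service times, and history-dependent competitors. We know of no earlier exact variance or convex-cost optimality theorem for time-dependent priorities with unequal slopes.

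Federgruen and Groenevelt [6] showed that time-dependent priorities, combined with strict ones, achieve every feasible vector of means. They compute the slopes from the model. Leung, Lui and Yau [15] compute slopes numerically from measured loads when prescribed delay ratios are feasible. The adaptive policies of [4] and [16] use static priorities within each busy period.

Several ideas in the proofs come from earlier work. The state variable of Section 3 extends the maximum priority process of Stanford, Taylor and Ziedins [19] to arbitrary priority policies. Averaging a cost over unobserved Poisson customers also appears in [17]. Deriving performance constraints from polynomial test functions is the method of [3].

Our benchmark does not include policies that inspect the queue before ranking it, such as longest queue first, and we claim no variance optimality against them. The weights in (1) are determined by the prescribed means. We do not describe the rest of the variance frontier.

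As to notation, $\mathcal N=\{1,\dots,N\}$, $\mathbf 1$ is the vector of ones, $y^+=\max(y,0)$, and $C$ is a finite constant that may change from line to line.

## 2 Problem formulation

This section defines the policies and recalls what is needed about the lexicographic optimum.

Class $i$ has arrival rate $\lambda_i>0$ and service time $S_i$ with mean $m_i>0$. The arrival streams and service times are independent. Put $\lambda=\sum_i\lambda_i$, $\rho_i=\lambda_im_i$ and $\rho(H)=\sum_{i\in H}\rho_i$. All policies are non-idling and non-preemptive. Throughout we assume:

**(A.1)** $\rho:=\rho(\mathcal N)<1$, and $ES_i^4<\infty$ for every $i$.

The mean residual service time of class $i$ is $r_i=ES_i^2/(2m_i)$. Set
$$\kappa_2=\sum_i\rho_ir_i,\qquad \kappa_3=\tfrac13\sum_i\lambda_iES_i^3,\qquad f(y)=\frac{y}{1-y}.$$

The length $B$ of a busy period and the number $K$ of customers in it do not depend on the policy, and both have finite fourth moments [9]. The mean number of class $i$ customers in a busy period is $\lambda_i\tau$, where $\tau=1/(\lambda(1-\rho))$.

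We work with waiting times. A customer's service time is independent of its waiting time, so passing to response times adds $m_i$ to the mean and $\mathrm{Var}(S_i)$ to the variance.

The mean waiting times achievable by non-anticipative policies form the polytope [5], [8], [4]

$$\mathcal A=\Big\{x:\ \sum_{i\in H}\rho_ix_i\ge\kappa_2f(\rho(H))\text{ for all }H\subset\mathcal N,\text{ with equality for }H=\mathcal N\Big\}. \tag{3}$$

Given objectives $g_i>0$, a unique $x^*\in\mathcal A$ lexicographically minimizes the ratios $(x_i+m_i)/g_i$ arranged in non-increasing order. Write $\theta_i^*=(x_i^*+m_i)/g_i$. By Fujishige's theorem ([7]; [4, Theorem 2.1]), the constraint in (3) is tight at $x^*$ for every set $H=\{i:\theta_i^*>t\}$. Integrating over $t>0$ gives

$$\sum_i\rho_i\theta_i^*(x_i-x_i^*)\ge0,\qquad x\in\mathcal A. \tag{4}$$

**Problem (P):** Find a policy whose sample mean waiting times converge a.s. to $x^*$.

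A *priority function* is a Borel map $q:\mathcal N\times[0,\infty)\to\mathbb R$. It ranks a class $i$ customer who has waited for a time $w$ by $q(i,w)$. Ties go to the longer wait and then to the smaller class index.

A *priority policy* chooses a priority function at each service completion and serves the waiting customer of highest rank. The choice depends, jointly measurably, on the *record*. This consists of the classes, arrival times and service times of the customers served so far, together with any independent random numbers drawn so far. Examples are static priorities and their mixtures, last come first served, due-date rules, the generalized $c\mu$ rule, the policies of [4], and $\pi$.

Time-dependent priorities depend only on the ratios $c_j/c_i$. Let $\mathcal C$ be the closure of the set of these ratio matrices in the compact space $[0,\infty]^{N\times N}$. For $c\in\mathcal C$ the relation $c_j/c_i<\infty$ is a total preorder. Hence $c$ amounts to an ordered partition of $\mathcal N$ into *blocks*, with positive slopes, defined up to scale, in each block.

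*Policy $c$* gives strict priority to earlier blocks and uses $c_iw$ within a block. It is a priority policy. We call $c$ *finite* if it has a single block.

A priority policy for a single busy period is called a *rule*. The waiting time distribution of class $i$ under a rule $u$ is defined by

$$E^u\varphi(W_i)=\frac1{\lambda_i\tau}\,E\sum\varphi(W), \tag{5}$$

where the sum is over the class $i$ customers of the busy period. Under policy $c$ its mean and variance are denoted by $x_i(c)$ and $V_i(c)$.

For a general priority policy, let $\hat E_n\varphi(W_i)$ and $\hat V_{ni}$ be the sample average and the sample variance over the first $n$ busy periods. Since $A_{n+1,i}/A_{ni}\to1$, limits of non-negative sample averages along busy periods are also limits along customers.

**Lemma 2.1.** *Let $u_l$ be the rule that a priority policy applies in busy period $l$, given the earlier record. If $\varphi$ is measurable and $|\varphi(w)|\le C(1+w^2)$, then*
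$$\hat E_n\varphi(W_i)-\frac1n\sum_{l=1}^nE^{u_l}\varphi(W_i)\to0\quad a.s.$$

**Proof.** The sum in (5) is at most $CK(1+B^2)$ in absolute value. By Hölder's inequality this bound has a finite moment of order $4/3$. The martingale strong law [11, Theorem 2.18] therefore applies to the sums for successive busy periods, centered by their conditional means. Finally, $A_{ni}/n\to\lambda_i\tau$. □

## 3 The frontier of a priority policy

In this section we attach an $N$-dimensional process to every rule and derive the equations that it satisfies.

Let a busy period start at time $0$. Its $n$th service starts at $t_n$, is of class $I_n$, and lasts $S^n$. Let $\mathcal F_n$ be generated by the record at $t_n$ and by the class and arrival time of the $n$th customer. Identify a customer with the point (class, arrival time), and let $\mu$ be the intensity measure of these points.

We view a decision as a search through the possible points in decreasing order of rank, which stops at the first customer found. Let $U_n$ be the set of points not yet searched at time $t_n$, with $U_1=\emptyset$. At the end of the $n$th service the unsearched set is
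$$U_n'=U_n\cup\big(\mathcal N\times(t_n,t_n+S^n]\big).$$
If $U_n'$ contains no customer, then $K=n$. Otherwise its highest-ranked customer is selected, and $U_{n+1}$ consists of the points of $U_n'$ ranked below that customer.

The ranking is fixed before $U_n'$ is examined. Also, given the highest point of a Poisson process, the points below it are still Poisson. By induction, given $\mathcal F_n$, *the customers not yet selected form a Poisson process of intensity $\mu$ on $U_n\cup(\mathcal N\times(t_n,\infty))$, independent of $S^n$.*

The *frontier* $a^n\in\mathbb R_+^N$ has as its $i$th coordinate the Lebesgue measure of the class $i$ part of $U_n$. Put $a^{K+1}=0$, and put $a(t)=a^n+(t-t_n)\mathbf 1$ during the $n$th service. Let $P_i$ be the law of the frontier at the service starts of class $i$:
$$E_iF(a)=\frac1{\lambda_i\tau}\,E\sum_{n\le K}F(a^n)1_{\{I_n=i\}}.$$
Since $a_j^n\le B$, the third moments of $P_i$ are bounded uniformly over all rules.

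**Lemma 3.1.** *Let $F$ be continuously differentiable, with $\nabla F(0)=0$ and $|\nabla F(a)|\le C(1+|a|^2)$. For every rule, with $S_i$ independent of $a$,*

$$\sum_iE_i\,\partial_iF(a)=\sum_i\lambda_iE_i\big[F(a+S_i\mathbf 1)-F(a)\big]=\frac1\tau E\int_0^B\sum_j\partial_jF(a(t))\,dt. \tag{6}$$

**Proof.** Condition on $\mathcal F_n$, on $S^n$ and on the next priority function. Define the *depth* $D(y)$ of $y\in U_n'$ as the $\mu$-measure of the points of $U_n'$ ranked above $y$. Exactly one of $k+1$ distinct points ranks last, so
$$\int_{U_n'}D^k\,d\mu=\frac{\mu(U_n')^{k+1}}{k+1},\qquad k\ge0.$$
Hence $D$ carries $\mu$ to Lebesgue measure on $[0,\mu(U_n')]$.

Let $e_n$ be the depth of the selected customer. If there is none, let $e_n$ be $\mu(U_n')$ plus an independent unit exponential variable. Then $e_n$ is unit exponential.

Let $\alpha_i(v)$ be the Lebesgue measure of the class $i$ points of depth greater than $v$. These functions are non-increasing and satisfy $\sum_i\lambda_i\alpha_i(v)=(\mu(U_n')-v)^+$, so they are Lipschitz. We have $\alpha(0)=a^n+S^n\mathbf 1$ and $a^{n+1}=\alpha(e_n)$. A class $i$ customer of depth in $dv$ is selected with probability $-\lambda_i\alpha_i'(v)e^{-v}dv$. Integration by parts gives, conditionally,
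$$
\begin{aligned}
F(a^n+S^n\mathbf 1)-EF(a^{n+1})&=-\int_0^\infty e^{-v}\sum_i\partial_iF(\alpha(v))\alpha_i'(v)\,dv\\
&=\sum_i\frac1{\lambda_i}E\big[\partial_iF(a^{n+1});\ n<K,\ I_{n+1}=i\big].
\end{aligned}
$$

Sum over $n\le K$, take expectations, and use $a^1=a^{K+1}=0$ and $\nabla F(0)=0$. All sums are dominated by $CK(1+B^3)$, which is integrable. This proves the first equality. The second is the fundamental theorem of calculus on each service interval. □

The frontier determines the mean waiting times and bounds their dispersion.

**Lemma 3.2.** *Let $\varphi$ be convex and continuous on $[0,\infty)$, with $\varphi(0)=0$ and $|\varphi'(w)|\le C(1+w)$. For every rule $u$,*

$$E^u\varphi(W_j)\ \ge\ \frac1\tau E\int_0^B\varphi(a_j(t))\,dt=E_j\varphi(a_j). \tag{7}$$

*Equality holds if $\varphi$ is linear, or if all the priority functions used are non-decreasing in $w$.*

**Proof.** The sum in (5) is the integral over $t$ of the sum of $\varphi'(\text{current wait})$ over the waiting class $j$ customers. By the Poisson property, the conditional mean of this integrand is $\lambda_j\int\varphi'(w)\,dw$, taken over a subset of $[0,\infty)$ of measure $a_j(t)$.

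Since $\varphi'$ is non-decreasing, this is at least $\lambda_j\varphi(a_j(t))$. There is equality if $\varphi'$ is constant. There is also equality if the subset is $[0,a_j(t)]$, as it is for non-decreasing priority functions. The last equality in (7) is (6) with $F(a)=\int_0^{a_j}\varphi$. □

For time-dependent priorities, the frontier is a rescaling of the maximum priority process of [19].

**Lemma 3.3.** *Under policy $c$, label the classes of a block so that $c_1\ge\dots\ge c_J$, and put $M_i=c_ia_i$. Then $M_1\ge\dots\ge M_J$ at all times. When a customer of class $j$ in this block starts service, $M_1=\dots=M_j$, and $a_i=0$ for every class $i$ in an earlier block.*

**Proof.** A service of length $s$ adds $c_is$ to $M_i$. A search that stops at a class $j$ customer of priority $y\le M_j$ exhausts the earlier blocks and leaves the later ones untouched. Within the block of $j$ it replaces each $M_i$ by $\min(M_i,y)$. The claims follow by induction. □

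## 4 Variance optimality of time-dependent priorities

The aim of this section is to prove (1). We first define the constant $\delta$.

Fix $c\in\mathcal C$ and a block $\mathcal B=\{1,\dots,J\}$ with $c_1\ge\dots\ge c_J$. Let $H$ be the union of the earlier blocks, and put
$$\beta=\frac1{1-\rho(H)},\qquad p_i=\beta\rho_i\ \ (i\notin H),\qquad \omega_i=\frac{p_i}{c_i}\ \ (i\in\mathcal B),\qquad \Lambda_k=\sum_{i\le k}\omega_i.$$
For finite $c$, the set $H$ is empty and $\beta=1$.

For $k=1,\dots,J$ define $z_k\in\mathbb R^J$ by
$$z_{ki}=1\ \ (i\le k),\qquad z_{k,k+1}=-\Lambda_k/\omega_{k+1},\qquad z_{ki}=0\ \ (i>k+1).$$
Thus $z_J=\mathbf 1$. We also put $z_{ki}=0$ for classes $i$ in later blocks.

The vectors $z_k$ are orthogonal for the weights $\omega_i$; they form the weighted Helmert basis. With $h_k=1/\sum_i\omega_iz_{ki}^2$ and $\hat y_k=\sum_i\omega_iz_{ki}y_i$, we therefore have

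$$y=\sum_kh_k\hat y_kz_k,\qquad \sum_i\omega_iy_iy_i'=\sum_kh_k\hat y_k\hat y_k',\qquad y,y'\in\mathbb R^J. \tag{8}$$

With the convention $c_{J+1}=0$, set
$$\sigma_k=\hat c_k=\sum_{i\le k}p_i\Big(1-\frac{c_{k+1}}{c_i}\Big)\in[0,1),\qquad b_k=f(\sigma_k).$$
Finally, for $1\le k<i\le J$, define

$$\zeta_{ki}=\sum_{k<l<i}h_l(1-z_{li})(b_l\hat r_k-b_k\hat r_l),\qquad \delta=\beta^2\sum_{k<i\le J}\rho_ih_k(1-\sigma_k)\zeta_{ki}^2. \tag{9}$$

**Theorem 4.1.** *Let $c\in\mathcal C$ and let $\mathcal B$ be one of its blocks. For every priority policy, a.s. on the event that the sample mean waiting times converge to $x(c)$,*

$$\liminf_{n\to\infty}\sum_{j\in\mathcal B}\rho_jc_j\hat V_{nj}\ \ge\ \sum_{j\in\mathcal B}\rho_jc_jV_j(c)-\delta. \tag{10}$$

*If $\mathcal B$ has at most two classes, or if $r_j$ is the same for all $j\in\mathcal B$, then $\delta=0$.*

The proof rests on an identity for second moments, which we derive first.

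For a linear form $\ell(a)=\sum_i\ell_ia_i$, write $d_i\ell=\ell(\mathbf 1)-\ell_i/\rho_i$ and $\mathcal L\ell=\sum_i\rho_ir_iE_i\ell$. Taking $F=\ell^2/2$ and $F=\ell^3/3$ in (6) gives

$$\sum_i\rho_i(d_i\ell)\,E_i\ell+\kappa_2\ell(\mathbf 1)^2=0, \tag{11}$$

$$\sum_i\rho_i(d_i\ell)\,E_i\ell^2+2\ell(\mathbf 1)^2\mathcal L\ell+\kappa_3\ell(\mathbf 1)^3=0. \tag{12}$$

Call a family $(P_i)$ of probability laws on $\mathbb R_+^N$ *balanced* if it has finite second moments and satisfies (11) and (12) for all $\ell$. Its *means* are $x_j=E_ja_j$.

For $G\subset\mathcal N$ put $X_G=\sum_{j\in G}\rho_ja_j$. The choices $\ell=a_j$, $\ell=a_j-a_k$ and $\ell=X_G$ in (11) give

$$\sum_i\rho_iE_ia_j=x_j-\kappa_2,\qquad E_ja_k+E_ka_j=x_j+x_k, \tag{13}$$

$$\sum_{i\notin G}\rho_iE_iX_G=(1-\rho(G))\sum_{j\in G}\rho_jx_j-\kappa_2\rho(G). \tag{14}$$

The left side of (14) is non-negative, and vanishes for $G=\mathcal N$. These are the classical constraints (3).

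The linear forms suited to second moments are
$$\tilde a_j=a_j+\beta X_H\quad(j\in\mathcal B),\qquad Z_k=\sum_{j\in\mathcal B}p_jz_{kj}\tilde a_j\quad(1\le k\le J).$$
When $X_H=0$ we have $Z_k=\sum_{i\le k}\omega_i(M_i-M_{k+1})$, where $M_i=c_ia_i$ and $M_{J+1}=0$. Lemma 3.3 therefore shows that

$$\text{under policy }c,\quad Z_k=0\ \ P_i\text{-a.s.}\quad\text{if }k<i\le J\text{ or }i\text{ is in a later block}. \tag{15}$$

Consequently the quantities
$$T_k=\sum_{i\notin H}p_i(1-z_{ki})E_iZ_k,\qquad Q_k=\sum_{i\notin H}p_i(1-z_{ki})E_iZ_k^2$$
vanish under policy $c$. For every family, $Q_k\ge0$.

**Lemma 4.1.** *Every balanced family satisfies*

$$\sum_{j\in\mathcal B}p_jz_{kj}E_j\tilde a_j=\frac{T_k}{1-\sigma_k}+\beta^2\kappa_2b_k,\qquad1\le k\le J, \tag{16}$$

$$\sum_{j\in\mathcal B}p_jc_jE_j\tilde a_j^2=\sum_{k=1}^Jh_k\Big[\frac{Q_k}{1-\sigma_k}+2\beta^2b_k\mathcal LZ_k+\beta^3\kappa_3\sigma_kb_k\Big]. \tag{17}$$

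**Proof.** We have $\tilde a_j(\mathbf 1)=\beta$ and $Z_k(\mathbf 1)=\beta\sigma_k$. For $i\in H$, both $d_i\tilde a_j$ and $d_iZ_k$ are zero. For $i\notin H$,
$$\rho_id_i\tilde a_j=p_i-1_{\{i=j\}},\qquad \rho_id_iZ_k=p_i(\sigma_k-z_{ki}).$$
Write $\langle F\rangle=\sum_{i\notin H}p_iE_iF$. Then (11) reads
$$E_j\tilde a_j=\langle\tilde a_j\rangle+\beta^2\kappa_2,\qquad(1-\sigma_k)\langle Z_k\rangle=T_k+\beta^2\kappa_2\sigma_k^2.$$
These give (16), because $\sigma_k+\sigma_k^2/(1-\sigma_k)=b_k$.

Similarly, (12) reads
$$
\begin{aligned}
E_j\tilde a_j^2&=\langle\tilde a_j^2\rangle+2\beta^2\mathcal L\tilde a_j+\beta^3\kappa_3,\\
(1-\sigma_k)\langle Z_k^2\rangle&=Q_k+2\beta^2\sigma_k^2\mathcal LZ_k+\beta^3\kappa_3\sigma_k^3.
\end{aligned}
$$
Applying (8) to the vectors $(c_j\tilde a_j)$ and $(c_j)$ gives
$$\sum_jp_jc_j\tilde a_j^2=\sum_kh_kZ_k^2,\qquad\sum_jp_jc_j\tilde a_j=\sum_kh_k\sigma_kZ_k,\qquad\sum_jp_jc_j=\sum_kh_k\sigma_k^2.$$
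Multiply the equation for $E_j\tilde a_j^2$ by $p_jc_j$, sum over $j$, and substitute for $\langle Z_k^2\rangle$. The result is (17). □

**Proof of Theorem 4.1.** If $J\le2$, the sums defining $\zeta_{ki}$ are empty. If $r$ is constant on $\mathcal B$, then $\hat r_k=0$ for $k<J$. In both cases $\delta=0$. We prove (10) in three steps.

*Step 1: reduction to a balanced family.* Fix a sample path on which the means converge to $x(c)$ and Lemma 2.1 holds for $\varphi(w)=w$ and $\varphi(w)=w^2$. The average of the frontier laws of $u_1,\dots,u_n$ is balanced and has uniformly bounded third moments.

Choose a subsequence that attains the lower limit in (10) and along which these averages converge weakly. Moments of order at most two converge as well, so the limit $(P_i)$ is balanced. By Lemmas 2.1 and 3.2, its means are $x(c)$, and the left side of (10) is at least $\sum_j\rho_jc_j(E_ja_j^2-x_j(c)^2)$.

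Let $\Delta$ denote a quantity for this family minus the same quantity under policy $c$. Lemma 3.2 holds with equality under $c$, so it remains to show that

$$\sum_{j\in\mathcal B}\rho_jc_j\,\Delta E_ja_j^2\ge-\delta. \tag{18}$$

*Step 2: the first moments.* Let $G$ be a union of initial blocks. The right side of (14) has the same value as under $c$, and that value is zero by Lemma 3.3. Hence $a_j=0$ $P_i$-a.s. whenever the block of $j$ precedes that of $i$. In particular $\tilde a_j=a_j$ $P_j$-a.s., and later blocks contribute nothing to $Q_k$.

Put $\Delta_{ij}=\Delta E_ia_j$. By (13), this matrix is antisymmetric and $\sum_i\rho_i\Delta_{ij}=0$. By the preceding paragraph and antisymmetry, $\Delta_{ij}=0$ unless $i$ and $j$ are in the same block. It follows that $\Delta E_iX_H=0$ for every $i$.

Define an antisymmetric form on $\mathbb R^J$ by
$$\Omega(y,y')=\sum_{i,j\in\mathcal B}p_iy_i\,p_jy_j'\,\Delta_{ij}.$$
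Then $\Omega(\mathbf 1,\cdot)=0$ and $\beta\,\Delta\mathcal LZ_k=\Omega(r,z_k)$. For $k<l$, (15) gives
$$\Omega(z_l,z_k)=-\Omega(\mathbf 1-z_l,z_k)=-\sum_{l<i\le J}p_i(1-z_{li})E_iZ_k.$$
Expanding $r$ by (8), we obtain

$$
\begin{aligned}
\beta\sum_kh_kb_k\,\Delta\mathcal LZ_k&=\sum_{k<l}h_kh_l(b_k\hat r_l-b_l\hat r_k)\,\Omega(z_l,z_k)\\
&=\sum_{k<i\le J}p_ih_k\zeta_{ki}E_iZ_k.
\end{aligned}\tag{19}
$$

*Step 3: completing the square.* Take differences in (17), insert (19), and divide by $\beta$:
$$\sum_{j\in\mathcal B}\rho_jc_j\,\Delta E_ja_j^2=\sum_{k<i\le J}\rho_ih_k\,E_i\Big[\frac{1-z_{ki}}{1-\sigma_k}Z_k^2+2\beta\zeta_{ki}Z_k\Big].$$
Since $1-z_{ki}\ge1$ for $i>k$, each bracket is at least $-\beta^2(1-\sigma_k)\zeta_{ki}^2$. This proves (18). □

**Remark 4.1.** Suppose that $c$ is finite and $r_i=r$ for all $i$. Then (7), (13) and (17) show that every rule $u$, whatever its means, satisfies
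$$\sum_j\rho_jc_jE^uW_j^2\ \ge\ \sum_kh_kb_k\Big[2r\Big(\sum_j\rho_jz_{kj}E^uW_j-\kappa_2\sigma_k\Big)+\kappa_3\sigma_k\Big],$$
with equality under policy $c$. These are second-moment counterparts of the constraints (3), with time-dependent priorities in the role of static ones. In particular, policy $c$ exactly solves an unconstrained problem with quadratic delay costs.

**Remark 4.2.** The constant $\delta$ involves $\sigma_k$ only for $k<J$, and for these $1-\sigma_k\ge p_J$. It therefore stays bounded as $\rho\to1$, provided that the slopes and service distributions are fixed and the $\rho_i$ stay away from zero.

The condition $\delta=0$ cannot be dropped from the exact statement. The following converse is proved in the Appendix.

**Theorem 4.2.** *Let $c$ be finite, with distinct slopes. If $\delta>0$, then some rule has means $x(c)$ and a strictly smaller value of $\sum_j\rho_jc_j\mathrm{Var}(W_j)$ than policy $c$.*

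## 5 Optimality of policy $\pi$

We now show that recursion (2) finds the right slopes. The service distributions are arbitrary, subject to (A.1).

**Theorem 5.1.** *There is exactly one $c^*\in\mathcal C$ with $x(c^*)=x^*$. Under policy $\pi$, the slopes converge a.s. to $c^*$ in $\mathcal C$. Moreover, for every class $i$ and every measurable $\varphi$ of at most quadratic growth,*
$$\hat E_n\varphi(W_i)\to E^{c^*}\varphi(W_i)\quad a.s.$$
*In particular, $\pi$ solves Problem (P) and $\hat V_{ni}\to V_i(c^*)$ a.s.*

Together with Theorem 4.1 this gives the following.

**Corollary 5.1.** *Suppose that each block of $c^*$ has at most two classes or a common value of $r_j$. Then, among all priority policies that solve Problem (P), policy $\pi$ a.s. minimizes $\liminf_n\sum_{j\in\mathcal B}\rho_jc_j^*\hat V_{nj}$ for every block $\mathcal B$ of $c^*$. Without this supposition it does so to within the constant $\delta$ of the block.*

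We begin with a closed form for the means, which Kleinrock [13] determined by a recursion.

**Lemma 5.1.** *For every $c\in\mathcal C$,*

$$x_j(c)=\kappa_2\int_0^1\Big[1-\sum_{i\in\mathcal N}\rho_i\Big(1-s\,\frac{c_j}{c_i}\Big)^+\Big]^{-2}ds. \tag{20}$$

*The map $x:\mathcal C\to\mathcal A$ is continuous and one-to-one. For $\varphi$ as in Theorem 5.1, the map $c\mapsto E^c\varphi(W_i)$ is continuous.*

**Proof.** In the block of $j$ put $y_i=c_ix_i(c)$, with $y_{J+1}=0$. By (16), $\hat y_k=\beta^2\kappa_2b_k$. With $\hat y_0=\sigma_0=0$ we also have $\hat y_k-\hat y_{k-1}=\Lambda_k(y_k-y_{k+1})$.

The function $\sigma(t)=\sum_{i\in\mathcal B}\omega_i(c_i-t)^+$ decreases from $\sigma_k$ to $\sigma_{k-1}$ on $[c_{k+1},c_k]$, with slope $-\Lambda_k$. Therefore
$$y_k-y_{k+1}=\beta^2\kappa_2\int_{c_{k+1}}^{c_k}(1-\sigma(t))^{-2}dt.$$
Summing over $k\ge j$ and putting $t=sc_j$ gives (20). Here $c_j/c_i$ is $0$ for $i$ in an earlier block and $\infty$ for $i$ in a later one. Continuity follows by bounded convergence, and $x(c)\in\mathcal A$ by (14).

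Let $c\ne c'$, and approximate them by finite slopes $c^n$ and $c'^n$. After passing to a subsequence and relabeling, $c_j^n/c_j'^n$ is non-increasing in $j$ for all $n$. Hence $c_j/c_i\ge c_j'/c_i'$ whenever $j<i$.

Let $j$ be the first index for which $c_j/c_i\ne c_j'/c_i'$ for some $i$. Every such $i$ exceeds $j$, since otherwise the reciprocal ratios would contradict the choice of $j$. Formula (20) now gives $x_j(c)<x_j(c')$.

Finally, under $c$ a waiting customer $(i,w)$ is preferred to $(j,w')$ when $w/w'>c_j/c_i$. By the Poisson property, there are a.s. no ties and no zero waits at the finitely many decisions of a busy period. All slopes sufficiently close to $c$ then produce the same order of service. The last claim follows from (5) by dominated convergence. □

Write $x(v)$ for $x(c)$ when $c_i=e^{v_i}$. The function $t\mapsto(1-se^t)^+$ is 1-Lipschitz, and the bracket in (20) is at least $1-\rho$. Hence $x(v)$ is bounded and Lipschitz on $\mathbb R^N$. The next lemma provides a Liapunov function.

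**Lemma 5.2.** *There is a function $L\ge0$ on $\mathbb R^N$ with $\partial_jL(v)=\rho_j(x_j^*-x_j(v))$ for all $j$.*

**Proof.** Set
$$L(v)=\int_{-\infty}^\infty\Big[\sum_{i:\,v_i>t}\rho_ix_i^*-\kappa_2f\Big(\sum_i\rho_i(1-e^{t-v_i})^+\Big)\Big]dt.$$
The integrand is non-negative by (3) for the set $\{i:v_i>t\}$, because $f$ is increasing. It vanishes for $t>\max_iv_i$. By the equality in (3), it is $O(e^t)$ as $t\to-\infty$. Thus $0\le L<\infty$.

Differentiation gives
$$\partial_jL(v)=\rho_jx_j^*-\rho_j\kappa_2\int_{-\infty}^{v_j}e^{t-v_j}\Big[1-\sum_i\rho_i(1-e^{t-v_i})^+\Big]^{-2}dt.$$
The substitution $s=e^{t-v_j}$ turns the last integral into that of (20). □

We use the following result of Robbins and Siegmund [18].

**Lemma 5.3.** *Let $L_n,\xi_n,\eta_n$ be non-negative and adapted to $(\mathcal G_n)$, with $E[L_{n+1}\mid\mathcal G_n]\le L_n+\xi_n-\eta_n$. Then $\sum_n\eta_n<\infty$ a.s. on the event $\{\sum_n\xi_n<\infty\}$.*

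**Proof of Theorem 5.1.** Write (2) as $v_{n+1}=v_n+\gamma_nY_{n+1}$, and let $\mathcal G_n$ be the history of the first $n$ busy periods. Put
$$\theta_i(v)=\frac{x_i(v)+m_i}{g_i},\qquad\nu_{ni}=\frac{(n+1)\lambda_i\tau}{A_{ni}}.$$
The response times in a busy period sum to at most $KB$. Hence
$$E[Y_{n+1,i}\mid\mathcal G_n]=\nu_{ni}\theta_i(v_n),\qquad E[|Y_{n+1}|^2\mid\mathcal G_n]\le C|\nu_n|^2.$$
The increments of $A_{ni}$ are i.i.d. with finite variance. By the law of the iterated logarithm, $|\nu_n-\mathbf 1|=O(n^{-1/2}\log n)$ a.s.

Lemma 5.2 and (4) give
$$\nabla L(v)\cdot\theta(v)=-\sum_i\frac{\rho_i}{g_i}(x_i(v)-x_i^*)^2-\sum_i\rho_i\theta_i^*(x_i(v)-x_i^*)\le-\epsilon_0|x(v)-x^*|^2,$$
where $\epsilon_0=\min_i\rho_i/g_i$. Since $\nabla L$ is bounded and Lipschitz,
$$E[L(v_{n+1})\mid\mathcal G_n]\le L(v_n)-\epsilon_0\gamma_n|x(v_n)-x^*|^2+C\gamma_n|\nu_n-\mathbf 1|+C\gamma_n^2|\nu_n|^2.$$
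The last two terms are a.s. summable because $\alpha>1/2$. Lemma 5.3 yields

$$\sum_n\gamma_n|x(v_n)-x^*|^2<\infty\quad a.s. \tag{21}$$

The series $\sum_n\gamma_n(Y_{n+1}-E[Y_{n+1}\mid\mathcal G_n])$ has a.s. summable conditional variances, so it converges a.s. Thus there are an a.s. finite $C'$ and a sequence $\epsilon_n\to0$ such that
$$|v_l-v_n|\le C'\sum_{k=n}^{l-1}\gamma_k+\epsilon_n,\qquad l\ge n.$$

Suppose that $|x(v_n)-x^*|>2\epsilon$ for infinitely many $n$. By the Lipschitz property there is a $t>0$ such that, for each such large $n$, we have $|x(v_l)-x^*|>\epsilon$ as long as $\sum_{k=n}^{l-1}\gamma_k\le t$. Since $\sum_n\gamma_n=\infty$, each of these stretches is finite and contributes at least $\epsilon^2t$ to (21). This is impossible, so $x(v_n)\to x^*$ a.s.

The space $\mathcal C$ is compact, and $x$ is continuous and one-to-one. Hence $c^*$ exists, is unique, and is the limit of the slopes. Lemmas 2.1 and 5.1 give the remaining assertions. □

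**Remark 5.1.** Any $x\in\mathcal A$ is the lexicographic optimum for the objectives $g_i=x_i+m_i$. Thus $x(\cdot)$ maps $\mathcal C$ onto $\mathcal A$, in agreement with [6], and Theorem 4.1 applies to every achievable vector of means.

## 6 A generalization

In this section the classes share one service distribution, and the square is replaced by an arbitrary convex function. The competing policies need not have prescribed means.

**Theorem 6.1.** *Suppose that all classes have the same service distribution, and let $c$ be finite with $c_1\ge\dots\ge c_N$. There are non-negative random variables $\xi_1,\dots,\xi_N$ with finite second moments, whose laws depend only on the model and on $c$, with the following property.*

*For any convex $\Phi:\mathbb R\to\mathbb R$, put $\Phi_j(w)=E\Phi(c_jw+\xi_j)$. Then every rule $u$ satisfies*

$$\sum_j\frac{\lambda_j}{c_j}E^u\Phi_j(W_j)\ \ge\ \sum_j\frac{\lambda_j}{c_j}E^c\Phi_j(W_j). \tag{22}$$

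*Under every priority policy, $\liminf_n\sum_j(\lambda_j/c_j)\hat E_n\Phi_j(W_j)$ is a.s. at least the right side of (22).*

**Proof.** A convex function is the increasing limit of convex Lipschitz functions. By monotone convergence and Lemma 2.1, it suffices to prove (22) for Lipschitz $\Phi$. Put $\phi_j(y)=E\Phi'(y+\xi_j)$, where $\Phi'$ is the right derivative. These functions are bounded and non-decreasing.

We couple $u$ with $c$ and then verify first-order conditions of the kind used in singular control [2].

*Step 1: the coupling.* Run the rule $u$, and let $e_n$ be the depths defined in the proof of Lemma 3.1. Because the service distribution is common, $(S^n,e_n)$ has a fixed law and is independent of $\mathcal F_n$. Extend these pairs beyond $K$ to an i.i.d. sequence, and include the pairs with index less than $n$ in $\mathcal F_n$.

For $n<K$ we have
$$a^{n+1}=a^n+S^n\mathbf 1-D^n,\qquad D^n\ge0,\qquad\sum_i\lambda_iD_i^n=e_n.$$
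Also, $K$ is the first $n$ for which $\sum_{l\le n}(\lambda S^l-e_l)<0$.

For $M\in\mathbb R^N$ and $e>0$ put $\Gamma(M,e)_i=\min(M_i,y)$, where $y$ solves $\sum_i(\lambda_i/c_i)(M_i-y)^+=e$. The map $\Gamma$ is non-decreasing in $M$ and commutes with adding a constant to all coordinates. Define
$$M^1=0,\qquad M^{n+1}=\Gamma(M^n+cS^n,e_n),$$
and let $M(t)=M^n+c(t-t_n)$ during the $n$th service.

By the proof of Lemma 3.3, the process $\bar a_i=M_i/c_i$, up to the $K$th service, has the law of the frontier under policy $c$. Denote its decrements by $\bar D^n$. By construction,

$$\sum_i\lambda_i\big(a_i(t)-\bar a_i(t)\big)=0,\qquad0\le t<B. \tag{23}$$

*Step 2: runs and the variables $\xi_j$.* Fix $j$ and put
$$\eta_j=\sum_{i\le j}\lambda_i\Big(1-\frac{c_j}{c_i}\Big)<\lambda,\qquad G^n=\sum_{i\le j}\frac{\lambda_i}{c_i}(M_i^n-M_j^n).$$
Then $G^{n+1}=(G^n+\eta_jS^n-e_n)^+$. Coordinate $j$ is lowered only if the expression in parentheses is negative. Thus

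$$\bar D_j^n>0\quad\text{implies}\quad G^{n+1}=0. \tag{24}$$

The *run* from $n$ consists of the services $n,\dots,l$, where $l\ge n$ is the first index with $\sum_{k=n}^l(\eta_jS^k-e_k)<0$. For $n\le K$ the sum up to $K$ is negative, by the definition of $K$ and because $\eta_j<\lambda$. Hence the services $n,\dots,K$ split into consecutive complete runs. If $G^n=0$, each of these runs starts with $G=0$.

The searches inside a run do not lower the coordinates $j,\dots,N$. Let the run start at $n$ with $M_j^n=y$, and let $B_j$ be its duration. Let $y+X_j(t)$ be the value that $M_1(t_n+t)$ would take if $M_1^n,\dots,M_j^n$ were all equal to $y$.

The pair $(B_j,X_j)$ depends only on the variables $(S^k,e_k)$ of the run. It therefore has a fixed law and is independent of the past. By the monotonicity of $\Gamma$,

$$M_j(t_n+t)=y+c_jt,\qquad M_1(t_n+t)\ge y+X_j(t),\qquad0\le t<B_j, \tag{25}$$

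with equality in the second relation if $G^n=0$.

Define the laws of $\xi_j'$ and $\xi_j''$ by
$$E\psi(\xi_j')=\frac{E\int_0^{B_j}\psi(c_jt)\,dt}{EB_j},\qquad E\psi(\xi_j'')=\frac{E\int_0^{B_j}\psi(X_j(t))\,dt}{EB_j}.$$
Both have finite second moments, because $c_jt\le X_j(t)\le c_1t$ and the first run lies within the busy period. With independent summands, set
$$\xi_j=\xi_j''+\sum_{k\ne j}\xi_k'.$$

Since $X_1(t)=c_1t$, the variable $\xi_1$ has the law of $\sum_k\xi_k'$. Hence $\xi_1$ plus an independent copy of $\xi_j''$ has the same law as $\xi_j$ plus an independent copy of $\xi_j'$. For every $y$, therefore,

$$E\int_0^{B_j}\big[\phi_1(y+X_j(t))-\phi_j(y+c_jt)\big]dt=0. \tag{26}$$

*Step 3: verification.* On $\{n\le K\}$ put
$$Y_j^n=E\Big[\int_{t_n}^B\big(\phi_1(M_1(t))-\phi_j(M_j(t))\big)dt\ \Big|\ \mathcal F_n\Big].$$
Split the integral into runs and condition at the start of each. By (25) and (26), $Y_j^n\ge0$, and $Y_j^n=0$ if $G^n=0$. It follows from (24) that $\bar D_j^nY_j^{n+1}=0$.

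By Lemma 3.2 and convexity, $\tau$ times the difference between the two sides of (22) is at least
$$E\int_0^B\sum_j\lambda_j\phi_j(M_j(t))\big(a_j(t)-\bar a_j(t)\big)dt.$$
By (23), this equals
$$E\int_0^B\sum_j\lambda_j\big(\phi_1(M_1(t))-\phi_j(M_j(t))\big)\big(\bar a_j(t)-a_j(t)\big)dt.$$

During the $n$th service, $\bar a_j-a_j=\sum_{l<n}(D_j^l-\bar D_j^l)$. Each coordinate's decrements sum to at most $B$, so all terms are dominated by $CB^2$. We may therefore interchange the sum and the integral and condition on $\mathcal F_{l+1}$. The last expression becomes
$$\sum_j\lambda_jE\sum_{l<K}(D_j^l-\bar D_j^l)Y_j^{l+1}=\sum_j\lambda_jE\sum_{l<K}D_j^lY_j^{l+1}\ \ge\ 0.\qquad\square$$

**Corollary 6.1.** *Under the assumptions of Theorem 6.1:*

*(a) If $s>0$ and $E^ce^{sc_1W_1}<\infty$, there are weights $k_j\in(0,\infty)$ such that policy $c$ minimizes $\sum_jk_jE^ue^{sc_jW_j}$ over all rules.*

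*(b) If a rule $u$ satisfies $E^u(W_j-t)^+\le E^c(W_j-t)^+$ for all $j$ and all $t\ge0$, then every class has the same waiting time distribution under $u$ as under $c$.*

**Proof.** For (a), take $\Phi(y)=e^{sy}$ and $k_j=(\lambda_j/c_j)Ee^{s\xi_j}$. In the first run, $c_jt\le X_j(t)=M_1(t)$. By the equality case of Lemma 3.2 and monotone convergence, $E\int_0^Be^{sM_1(t)}dt<\infty$. Hence the weights are finite.

For (b), take $\Phi(y)=y^2$. Each $\Phi_j$ is then a quadratic with non-negative coefficients. The hypothesis and (22) force $E^uW_j^2=E^cW_j^2$ for all $j$. Since $EW^2=2\int_0^\infty E(W-t)^+dt$, the two functions of $t$ in the hypothesis coincide, and they determine the distributions. □

Part (a) is a non-asymptotic counterpart, among priority policies, of the large-deviations optimality proved in [20].

## 7 Appendix

Here we prove Theorem 4.2. We have $\beta=1$, $J=N$ and $c_1>\dots>c_N$. Suppose that no rule with means $x(c)$ improves on $c$. We show that $\delta=0$.

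Rules can be mixed at random, so the pairs
$$\Big((E^uW_j)_j,\ \sum_j\rho_jc_jE^uW_j^2\Big)$$
form a convex set. Its projection on the means is $\mathcal A$, since mixtures of static priorities fill $\mathcal A$ [5].

Under $c$, the left side of (14) is positive for every non-empty proper subset $G$. Indeed, the second service of a busy period can be of any class, and it starts with all $a_j>0$. Thus $x(c)$ lies in the relative interior of $\mathcal A$. By the supporting hyperplane theorem, policy $c$ minimizes over all rules the sum of $\sum_j\rho_jc_jE^uW_j^2$ and some linear function of the means.

Consider a rule with non-decreasing priority functions and arbitrary means, and define $\Delta_{ij}$ as in Section 4. This matrix satisfies the homogeneous form of (13), and its diagonal is the change in the means. The two ends of (19) are linear functions of this matrix, and the computation there shows that they agree whenever the diagonal is zero. They therefore differ by a linear function of the diagonal. By (16), the diagonal is in turn a linear function of $T_1,\dots,T_{N-1}$.

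It follows from (17) and Lemma 3.2 that there are constants $\nu_k$ such that every rule of this kind satisfies

$$\sum_{k<i}\rho_iE_i\Big[\frac{h_k(1-z_{ki})}{1-\sigma_k}Z_k^2+y_{ki}Z_k\Big]\ge0,\qquad y_{ki}:=2h_k\zeta_{ki}+\nu_k(1-z_{ki}). \tag{27}$$

We now perturb policy $c$. Fix $k<j$. At each decision let $M_i'$ be the value of $c_ia_i$ just before the search, with $M_{N+1}'=0$. These values are functions of the record. Put
$$\chi(y)=\big(\min\{y-M_{j+1}',\ M_j'-y,\ 1\}\big)^+,\qquad q(i,w)=c_iw+\epsilon z_{ki}\chi(c_iw).$$
For small $|\epsilon|$ this priority function is increasing in $w$. A search that stops at priority $y$ replaces $M_i'$ by $M_i=\min(M_i',y_i)$, where $y_i+\epsilon z_{ki}\chi(y_i)=y$. In particular $|y_i-y|\le C|\epsilon|$.

By induction over the decisions, $M_{l'}\le M_l+2C|\epsilon|$ for $l<l'$. At a service start of class $i$ we have $M_i=y_i$, so $M_1,\dots,M_i$ are all within $3C|\epsilon|$ of $y$. Hence $Z_l=O(\epsilon)$ for $l<i$, uniformly over decisions and sample paths.

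For almost every busy period, the order of service is that of policy $c$ once $|\epsilon|$ is small enough, and the frontiers converge to those of $c$ as $\epsilon\to0$. Let $\chi^0$ be the value of $\chi$ at the priority of the selected customer under $c$, with $\chi^0=0$ for the first customer.

Under $c$, a selected customer of class $i$ a.s. has priority strictly below $M_i'$, and so below $M_l'$ for all $l\le i$. For small $|\epsilon|$, therefore,
$$M_l=y_l=y-\epsilon z_{kl}\chi^0+o(\epsilon),\qquad l\le i.$$
By orthogonality,
$$Z_l=-\frac{\epsilon\chi^0}{h_k}1_{\{l=k\}}+o(\epsilon),\qquad l<i.$$

Let $\bar\chi_i$ be the mean of $\chi^0$ over the service starts of class $i$. By dominated convergence, the left side of (27) equals
$$-\frac{\epsilon}{h_k}\sum_{i>k}\rho_iy_{ki}\bar\chi_i+o(\epsilon).$$
Since $\epsilon$ can have either sign, the sum is zero.

For $i>j$, the priority of a selected class $i$ customer is at most $M_{j+1}'$, so $\bar\chi_i=0$. On the other hand $\bar\chi_j>0$, because the second customer can be of class $j$ with priority in $(c_{j+1}S^1,c_jS^1)$.

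Taking $j=k+1,\dots,N$ in turn gives $y_{kj}=0$ for all $j>k$. Since $\zeta_{k,k+1}=0$, this forces $\nu_k=0$, and then $\zeta_{kj}=0$ for all $j>k$. Hence $\delta=0$. □

## References

[1] P.S. Ansell, K.D. Glazebrook, I. Mitrani, and J. Niño-Mora. A semidefinite programming approach to the optimal control of a single server queueing system with imposed second moment constraints. *Journal of the Operational Research Society*, 50:765–773, 1999.

[2] P. Bank and F. Riedel. Optimal consumption choice with intertemporal substitution. *Annals of Applied Probability*, 11:750–788, 2001.

[3] D. Bertsimas, I.C. Paschalidis, and J.N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability*, 4:43–75, 1994.

[4] P.P. Bhattacharya, L. Georgiadis, P. Tsoucas, and I. Viniotis. Adaptive lexicographic optimization in multi-class M/GI/1 queues. *Mathematics of Operations Research*, 18(3):705–740, 1993.

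[5] E.G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single server queues. *Operations Research*, 28:810–821, 1980.

[6] A. Federgruen and H. Groenevelt. M/G/c queueing systems with multiple customer classes: Characterization and control of achievable performance under nonpreemptive priority rules. *Management Science*, 34(9):1121–1138, 1988.

[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[8] E. Gelenbe and I. Mitrani. *Analysis and Synthesis of Computer Systems*. Academic Press, 1980.

[9] S. Ghahramani and R.W. Wolff. A new proof of finite moment conditions for GI/G/1 busy periods. *Queueing Systems*, 4:171–178, 1989.

[10] K. Gurushankar, Z. Li, M. Harchol-Balter, and A. Scheller-Wolf. LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.

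[11] P. Hall and C.C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] J.F.C. Kingman. The effect of queue discipline on waiting time variance. *Proceedings of the Cambridge Philosophical Society*, 58:163–164, 1962.

[13] L. Kleinrock. A delay dependent queue discipline. *Naval Research Logistics Quarterly*, 11:329–341, 1964.

[14] L. Kleinrock. *Queueing Systems*, volume 2. John Wiley, 1976.

[15] M.K.H. Leung, J.C.S. Lui, and D.K.Y. Yau. Adaptive proportional delay differentiated services: Characterization and performance evaluation. *IEEE/ACM Transactions on Networking*, 9:801–817, 2001.

[16] C.-P. Li and M.J. Neely. Solving convex optimization with side constraints in a multi-class queue by adaptive $c\mu$ rule. *Queueing Systems*, 77, 2014.

[17] Z. Li, K. Gurushankar, M. Harchol-Balter, and A. Scheller-Wolf. Improving upon the generalized $c\mu$ rule: A Whittle approach. arXiv:2504.10622, 2025.

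[18] H. Robbins and D. Siegmund. A convergence theorem for non-negative almost supermartingales and some applications. In J.S. Rustagi, editor, *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[19] D.A. Stanford, P. Taylor, and I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Systems*, 77:297–330, 2014.

[20] A.L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: Large deviations and optimality. *Annals of Applied Probability*, 11:1–48, 2001.

[21] J.A. Van Mieghem. Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Annals of Applied Probability*, 5:809–833, 1995.

[22] O.A. Vasicek. An inequality for the variance of waiting time under a general queuing discipline. *Operations Research*, 25:879–884, 1977.
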